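# The Complexity of Exact Co-opetition Equilibria in Adversarial Team Games: A Classification by Numbers of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Co-opetition Equilibrium (CoE), teammates with different utilities play a correlated equilibrium against an independent adversary. Zhang showed that finding a CoE is PPAD-complete, that finding a Team-Maximizing CoE (TMCoE) is NP-hard, and that both tasks are easy in zero-sum games where every teammate's incentives are consistent with the team's. That hardness needs an adversary with many actions, and the PPAD upper bound concerns approximation. We determine the complexity of the exact problems for explicit normal-form games with any fixed number of players, under every choice of bounds on the numbers of actions. When the team's action sets are unrestricted, finding an exact CoE takes polynomial time against two adversary actions, is PPAD-complete against any fixed number from three on, and is FIXP-complete in general. Deciding whether a TMCoE reaches a given utility is NP-complete against any fixed number of actions from two on, and ∃ℝ-complete in general. All lower bounds hold in three-player zero-sum games. We also treat zero-sum games with one inconsistent teammate. If that player has two actions, a CoE can be found in polynomial time but a TMCoE is NP-hard. With three actions, finding a CoE is PPAD-complete.

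**Keywords:** Co-opetition; Adversarial team games; PPAD; FIXP; Existential theory of the reals

## 1 Introduction

Agencies that guard a port face a common attacker, yet each has its own costs and priorities. They may have many patrol plans, while the attacker chooses among two or three targets. Such a scenario is an *adversarial team game* [16] with heterogeneous utilities and action sets of very different sizes.

Most work on these games assumes zero-sum payoffs and a utility shared by the team. Correlated play then reduces to linear programming [4], and finding an approximate Nash Equilibrium (NE) is CLS-complete [3]. For heterogeneous utilities, Zhang [17] introduced the CoE and the TMCoE and proved PPAD-completeness and NP-hardness, respectively. Zhang also gave a linear program for zero-sum games with *consistent constraints*. To our knowledge, these are the best known bounds.

However, the hardness proofs in [17] add a dummy teammate to a bimatrix game. They involve no correlation and say nothing about an adversary with few actions. The membership proof uses approximate fixed points, so it does not cover exact equilibria. It is also left open how far consistency can be relaxed.

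**Contributions.** Let $s_1\ge s_2\ge\cdots$ bound the team players' numbers of actions, and let $m$ bound the adversary's. The value $\infty$ means that there is no bound.

1. We classify both exact problems for all such bounds and every fixed number of players (Table 1, Theorem 8). The lower bounds of [17] belong to the cell marked †.
2. Against two adversary actions, we compute an exact CoE in polynomial time with no assumption on utilities. Three actions already give PPAD-hardness.
3. Without bounds, we prove FIXP-completeness for CoE and ∃ℝ-completeness for the TMCoE decision problem. The latter holds even when one of two teammates has only two actions.
4. In zero-sum games with one inconsistent teammate, we determine the number of that player's actions at which each problem becomes hard (Theorem 9).

| Team | $m=1$ | $m=2$ | $3\le m<\infty$ | $m=\infty$ |
|---|---|---|---|---|
| $s_1<\infty$ | P / P | P / P | P / P | P / P |
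| $s_1=\infty,\ s_2=1$ | P / P | P / P | P / P | PPAD / NP † |
| $s_1=\infty,\ 2\le s_2<\infty$ | P / P | P / P | P / P | PPAD / ∃ℝ |
| $s_1=s_2=\infty$ | P / P | P / NP | PPAD / NP | FIXP / ∃ℝ |

*Table 1: Finding an exact CoE / deciding whether a TMCoE reaches a given utility. P means polynomial time. Every other entry means completeness.*

## 2 Preliminaries

Fix $n\ge3$. The team is $T=\{1,\dots,n-1\}$ and the adversary is player $n$. Player $i$ has a finite action set $A_i$ and a rational utility table $u_i$, extended to distributions by expectation. Write $A_T=\prod_{i\in T}A_i$ and $u_T=\sum_{i\in T}u_i$. The game is **zero-sum** if $u_T=-u_n$. It has **shape** $(s_1,\dots,s_{n-1};m)$ if $|A_i|\le s_i$ for $i\in T$ and $|A_n|\le m$. We order the team so that $s_1\ge s_2\ge\cdots$. The input size is $L$, the probability simplex in $\mathbb R^m$ is $\Delta_m$, and $e_k$ is a unit vector.

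**Definition 1** ([17]). A pair $(x,y)\in\Delta(A_T)\times\Delta(A_n)$ is a **CoE** if

$$\sum_{a\in A_T:\,a_i=\alpha}x(a)\big(u_i(a,y)-u_i(\alpha',a_{-i},y)\big)\ge0\qquad\forall i\in T,\ \alpha,\alpha'\in A_i,\tag{1}$$

$$u_n(x,k)\ge u_n(x,k')\qquad\forall k\in\operatorname{supp}y,\ k'\in A_n.\tag{2}$$

A **TMCoE** is a CoE with the largest $u_T$.

Condition (1) says that $x$ is a Correlated Equilibrium (CE) of the team given $y$. Every NE yields a CoE by taking the product of the team's strategies. The CoEs thus form a nonempty compact set. In an **$\varepsilon$-CoE**, (1) and (2) hold up to an additive $\varepsilon$. In an **$\varepsilon$-NE**, every action played with positive probability is within $\varepsilon$ of a best response.

The problem **FIND** asks for an exact CoE. The problem **VALUE** asks whether some CoE has $u_T\ge v$ for a given rational $v$.

In the P and PPAD results, solutions are written in **algebraic form**. This consists of one real algebraic number, given by its minimal polynomial and an isolating interval, together with each coordinate as a rational polynomial in that number. All polynomials are encoded densely. FIXP is the class of exact algebraic fixed-point problems, with the separable linear reductions of [11]. The class ∃ℝ consists of the problems reducible to the existential theory of the reals.

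We use four published results.

**Fact 1** ([5, Chapters 11–14]). For first-order formulas over the reals with a fixed total number of variables, polynomial time suffices to eliminate quantifiers, to test whether the defined set is empty, and otherwise to find a point of it in algebraic form. The degrees after elimination are bounded by a polynomial in the input degrees alone.

**Fact 2** ([10, 11]). Finding an $\varepsilon$-NE, with $\varepsilon$ in binary, is in PPAD. Finding an exact NE is in FIXP and is FIXP-hard for three players.

**Fact 3** ([15, Theorem 14]). It is PPAD-hard to find a fixed point of a map $\Phi:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants, addition, maximum, and multiplication by rational constants.

**Fact 4** ([13]; see the promise version of [7, Proposition 2]). It is ∃ℝ-hard to decide whether a system of homogeneous quadratic equations with integer coefficients has a solution in $\Delta_d$.

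Our lower bounds use three players. They extend to larger $n$ by adding teammates with one action and zero utility.

## 3 What a Heterogeneous Team Can Compute

We first show that two teammates with conflicting interests can be forced to evaluate a circuit on the adversary's mixed strategy, however they correlate.

**Definition 2.** A **circuit** on $\Delta_m$ has gates

$$z_j=\max\{0,\ell_j(y,z)\},\qquad \ell_j(y,z)=\sum_{k=1}^m y_k\,\ell_{jk}(z),\qquad j=1,\dots,N,$$

where each $\ell_{jk}$ is a rational affine function of $z_1,\dots,z_{j-1}$. Its outputs $g_1,\dots,g_m$ are rational affine functions of $z$. We write $z(y)$ for the vector of gate values. The circuit is **linear** if $\ell_{jk}$ depends on $k$ only through its constant term.

Each $y_k$ can be computed by a gate, and $\max\{\alpha,\beta\}=\alpha+\max\{0,\beta-\alpha\}$. Hence linear circuits simulate the operations of Fact 3 with polynomial overhead. General circuits also compute the products $y_ky_l$.

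Let $C\ge1$ be an integer bounding the absolute values of all coefficients of the $\ell_{jk}$, including constant terms. Let $K>0$ be a rational upper bound on $\sum_jz_j(y)$ over $\Delta_m$. By induction on $j$, the choice $K=(1+C)^N$ always works. Define

$$Z=\Big\{z\ge0:\sum_j z_j\le K\Big\},\qquad c_j=(4C+1)^{-j}.$$

With the convention $\ell_0=z_0=0$, put

$$M_j(y,z)=\sum_{i=1}^Nc_iz_i+\ell_j(y,z)-z_j,\qquad f(y,z)=\max_{0\le j\le N}M_j(y,z).$$

The next lemma is a penalty form of Mehta's idea of evaluating a circuit by a parameterized linear program [15]. Here the constraint matrix may also depend on the parameter.

**Lemma 1.** For each $y\in\Delta_m$, the unique minimizer of $f(y,\cdot)$ on $Z$ is $z(y)$.

*Proof.* Take $z\in Z$. Let $\xi=z-z(y)$ and $\nu=\max_{0\le j\le N}(\ell_j(y,z)-z_j)\ge0$. Since $z_j\ge\max\{0,\ell_j(y,z)\}-\nu$, we have $\xi_j\ge-\nu-C\sum_{i<j}|\xi_i|$. Therefore

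$$\xi_j\ge|\xi_j|-2\nu-2C\sum_{i<j}|\xi_i|.$$

Using $\sum_{j>i}c_j\le c_i/(4C)$ and $\sum_jc_j\le1/4$, we get

$$f(y,z)-f(y,z(y))=\sum_jc_j\xi_j+\nu\ \ge\ \tfrac12\sum_jc_j|\xi_j|+\tfrac12\nu.$$

This is positive unless $\xi=0$. ∎

**Theorem 1.** From a circuit and a bound $K$, one can construct in polynomial time a zero-sum game of shape $(\infty,\infty;m)$ in which $y$ belongs to a CoE if and only if

$$\operatorname{supp}y\subseteq\arg\max_k g_k(z(y)).\tag{3}$$

Every such CoE has team utility $-\max_kg_k(z(y))$.

*Proof.* Player 1 chooses a vertex $z\in\{0,Ke_1,\dots,Ke_N\}$ of $Z$. Player 2 chooses $j\in\{0,\dots,N\}$, and the adversary chooses $k\in[m]$. Set

$$u_1=-M_j(e_k,z),\qquad u_2=M_j(e_k,z)-g_k(z),\qquad u_3=g_k(z).$$

Fix $y$ and let $x$ satisfy (1). Such an $x$ exists because every finite game has a CE. Let $\bar z$ be the mean of player 1's action, and let $\rho$ be the distribution of player 2's action. The term $g_k(z)$ does not affect player 2's incentives. Summing (1) over recommendations, for each fixed deviation, gives

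$$f(y,\bar z)\le\mathbb E_x[M_j(y,z)]\le\min_{z\in Z}\sum_j\rho_jM_j(y,z)\le\min_{z\in Z}f(y,z).$$

Lemma 1 gives $\bar z=z(y)$. Thus $u_3(x,k)=g_k(z(y))$, and (2) becomes (3). ∎

**Example.** Let $m=d+1$, $w_0=1/2$, and $w_k=2d\,y_k$ for $k\in[d]$. Use the outputs $g_k=w_{k-1}-w_k^2$ for $k\in[d]$ and $g_m=0$. Suppose (3) holds.

If $y_m=0$, the largest $w_k$ is at least 2. That action is played and has $g_k<0=g_m$, a contradiction. Hence $y_m>0$ and every $g_k\le0$. By induction every $w_k$ is positive, so every $g_k=0$.

Thus every CoE has $w_d=2^{-1/2^d}$, a number of degree $2^d$. Irrational solutions are unavoidable already for $m=2$. For unbounded $m$, algebraic form can require exponential length.

## 4 Computational Hardness of CoE

### 4.1 Finding a CoE

**Theorem 2.** FIND is PPAD-hard in zero-sum games of shape $(\infty,\infty;3)$.

*Proof.* Take $\Phi$ from Fact 3. For $y\in\Delta_3$, let $p=(\min\{1,2y_1\},\min\{1,2y_2\})$ and

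$$F(y)=\big(\tfrac12\Phi_1(p),\ \tfrac12\Phi_2(p),\ 1-\tfrac12\Phi_1(p)-\tfrac12\Phi_2(p)\big)\in\Delta_3.$$

If $F(y)=y$, then $p=(2y_1,2y_2)$ is a fixed point of $\Phi$.

Apply Theorem 1 to a linear circuit with outputs $g=F(y)-y$. The outputs sum to zero. If they are not all zero, one is positive and another, say $g_k$, is negative. Then $y_k>F_k(y)\ge0$, which violates (3). Every CoE therefore yields a fixed point of $\Phi$.

To obtain a rational fixed point, record which argument attains each maximum in the circuit for $\Phi$ at $p$. With these choices imposed, the fixed-point conditions form a feasible rational linear program. ∎

**Theorem 3.** FIND is FIXP-hard in zero-sum games of shape $(\infty,\infty;\infty)$.

*Proof.* Take any three-player game, with action sets $B_1,B_2,B_3$ partitioning $[m]$. For $k\in B_i$, let $U_k(y)$ be the multilinear expression for the payoff of $k$, evaluated at the restrictions of $3y$ to the other two blocks. This is a quadratic polynomial in $y$. Apply Theorem 1 with

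$$g_k=U_k(y)-\max_{l\in B_i}U_l(y)-y(B_i)\qquad(k\in B_i),$$

where $y(B_i)=\sum_{l\in B_i}y_l$.

The largest output in block $B_i$ is $-y(B_i)$. A block of greatest mass meets the support of $y$, so by (3) it also has least mass. Hence every block has mass $1/3$. Now (3) says that every action in the support maximizes $U_k$ within its block. Thus $3y$ is an NE of the given game, and Fact 2 applies. ∎

### 4.2 Team-Maximizing CoE

Optimization is hard against two actions, with almost the largest possible gap.

**Theorem 4.** Fix $\delta\in(0,1)$. In zero-sum games of shape $(\infty,\infty;2)$ with $u_T\in\{0,1\}$ at every pure profile, it is NP-hard to distinguish TMCoE utility $0$ from TMCoE utility at least $1-\delta$.

*Proof.* Take a 3SAT formula with $d$ variables. Let $\psi(t)=\min\{3t,1,3-3t\}$, and set $t_1=y_1$ and $t_{i+1}=\psi(t_i)$. Give the positive literal of variable $i$ the value $6t_i-3$, and its negation the value $3-6t_i$. Define

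$$h(y_1)=\max\Big\{0,\ \min\Big\{1,\ \min_{\text{clauses}}\ \max_{\text{literals in the clause}}\text{value}\Big\}\Big\}.$$

If $h>0$, then setting variable $i$ true exactly when $t_i>1/2$ satisfies the formula. So $h\equiv0$ for an unsatisfiable formula.

Conversely, $\psi$ maps each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. Given a satisfying assignment, choose $t_d,\dots,t_1$ backwards, using the first interval for false variables and the second for true ones. Then $h(t_1)=1$.

Every argument of a maximum or minimum above lies in $[-3,3]$. So $h$ has a linear circuit with polynomially many gates, say $N_0$, each of value at most 6. Append $D=\lceil6N_0/\delta\rceil$ gates that copy $h$, and take $K=6N_0+D$. Let both outputs equal $-1/K$ times the sum of the copies.

At each vertex of $Z$ the outputs are $0$ or $-1$, so $u_T\in\{0,1\}$. By Theorem 1, every $y$ belongs to a CoE, and the team utility there is $Dh(y_1)/K$. Finally, $D/K\ge1-\delta$. ∎

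The next construction uses correlation itself to multiply. A teammate with two actions has one marginal probability, but has a separate conditional probability for each recommendation made to the other teammate.

**Theorem 5.** VALUE is ∃ℝ-hard in zero-sum games of shape $(\infty,2;\infty)$.

*Proof.* Take a system $\sum_{k,l}Q^r_{kl}w_kw_l=0$ over $w\in\Delta_d$, as in Fact 4. Identify the elements of $[d]\cup[d]^2$ with the numbers $1,\dots,N$. Let $\pi(k)=\pi((k,l))=k$, and define

$$\theta_j(w)=\frac{j-1+w_{\pi(j)}}N,\qquad\text{so that}\quad 0\le\theta_1\le\dots\le\theta_N\le1.$$

**Multiplication.** The adversary's action will contain a component $k\in[d]$, whose distribution we call $w$. Player 2 chooses $b\in\{0,1\}$. Player 1 has actions $R_0,\dots,R_N$ and $P_1,\dots,P_N$, with

$$u_1(R_j,b,w)=\sum_{i\le j}(b-\theta_i(w)),\qquad u_1(P_j,\cdot)=\tfrac12u_1(R_{j-1},\cdot)+\tfrac12u_1(R_j,\cdot).$$

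These expressions are affine in $w$, so their values at $w=e_k$ define the payoff table.

Suppose that, given her recommendation, player 1 assigns probability $q$ to $b=1$. Her gain from replacing $R_{j-1}$ by $R_j$ is $q-\theta_j$, which is nonincreasing in $j$. Hence $P_j$ is optimal if and only if $q=\theta_j$. Also, $R_0$ is optimal at $q=0$, and $R_N$ is optimal at $q=1$. Define the linear forms

$$\mu_j=x(P_j,0)+x(P_j,1),\qquad \nu_j=N\,x(P_j,1)-(j-1)\mu_j.$$

The constraints (1) for recommendation $P_j$ are then equivalent to

$$\nu_j=w_{\pi(j)}\,\mu_j,\tag{4}$$

including when $\mu_j=0$.

**Linear equations.** Consider the following equations in $x$, for all $k,l,r$:

$$\mu_k=\frac1{4d},\qquad\mu_{(k,l)}=\nu_l,\qquad\sum_{k,l}Q^r_{kl}\,\nu_{(k,l)}=0.\tag{5}$$

Write each as $\mathbb E_x[E]=0$ for a function $E:A_T\to\mathbb Q$. As in [7, 13], the adversary chooses an equation and a sign. Its actions are the triples $(k,E,s)$ with $s=\pm1$.

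Let $H\ge1$ bound $|u_1|+|E|$ over all profiles and equations, and let $W=\{(R_0,1),(R_N,0)\}$. For $a\in A_T$, set

$$u_3=sE(a)+8H\cdot\mathbf 1[a\in W],\qquad u_2=-u_1-u_3.$$

By (2), every CoE has $u_T=-\max_E|\mathbb E_x[E]|-8H\,x(W)$. We use the threshold $v=0$.

**(⇒)** A CoE with $u_T\ge0$ satisfies (4) and (5). These give $\nu_l=w_l/(4d)$ and then $\nu_{(k,l)}=w_kw_l/(4d)$. So $w$ solves the quadratic system.

**(⇐)** Let $w$ be a solution. Take $\mu_k=1/(4d)$ and $\mu_{(k,l)}=w_l/(4d)$, which sum to $1/2$. Split each mass so that $x(P_j,1)=\theta_j(w)\mu_j$. Put mass $1/4$ on each of $(R_0,0)$ and $(R_N,1)$. Let $y$ be any strategy whose first component has distribution $w$.

Player 1's constraints hold by construction. The equations (5) hold and $x(W)=0$, so every adversary action earns zero. If player 2 disobeys either recommendation, she gains at most $2H$ from the terms $u_1$ and $sE$. She also moves mass $1/4$ into $W$, which costs her $2H$. Thus $(x,y)$ is a CoE with $u_T=0$. ∎

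## 5 Efficient Computation with Few Actions

### 5.1 From Approximate to Exact Equilibria

An equilibrium has many coordinates and may be irrational, so Fact 1 does not apply directly. Our approach is to place an approximate equilibrium in a rational family with boundedly many parameters, and then pass to a limit within that family.

An **$r$-chart** is a tuple $\varphi$ of rational functions of $r$ variables with integer coefficients. Its domain consists of the points of $[0,1]^r$ at which no denominator vanishes.

Charts arise from parameterized polytopes. Let $Q(t)\subseteq[0,1]^N$ be given by linear inequalities whose coefficients are polynomials of bounded degree in $t\in[0,1]^r$, with $r$ fixed. A choice $B$ of $N$ inequalities with determinant not identically zero defines a chart $\varphi_B$ by Cramer's rule. It is computable by interpolation in time polynomial in the description of $Q$. Each vertex of $Q(t)$ equals $\varphi_B(t)$ for some $B$. The size of $\varphi_B$ does not depend on the precision of $t$.

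**Lemma 2.** For each fixed $r$ there is a polynomial $p$ with the following property. Let $\varphi$ be an $r$-chart with $N$ coordinates, and let $P_1,\dots,P_s$ be rational polynomials of degree at most $r$ in $N$ variables, with total size at most $L$. Suppose some $t$ in the domain satisfies $\varphi(t)\in[0,1]^N$ and $P_i(\varphi(t))\ge-2^{-p(L)}$ for all $i$. Then a point $v\in[0,1]^N$ with all $P_i(v)\ge0$ exists, and one can be computed in algebraic form in time polynomial in $L$.

*Proof.* For $\delta>0$, let $Y_\delta$ be the set of $t$ in the domain with $\varphi(t)\in[0,1]^N$ and all $P_i(\varphi(t))\ge-\delta$. After clearing denominators, this is a formula of polynomial size in $r+1$ variables.

**A gap.** Suppose $\inf\{\delta>0:Y_\delta\ne\emptyset\}$ is positive. By Fact 1, it is a root of a nonzero integer polynomial whose coefficients have polynomially many bits. By Cauchy's root bound, it exceeds $2^{-p(L)}$ for a suitable $p$. This contradicts the hypothesis, so $Y_\delta\neq\emptyset$ for every $\delta>0$.

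**A limit.** From a nonempty bounded semialgebraic subset of $\mathbb R$, select the midpoint of its leftmost connected component. This rule is first-order definable. Apply it to the projection of $Y_\delta$ on the first coordinate, then to the second coordinate within the selected fiber, and so on.

After $r$ steps we have a point $t(\delta)\in Y_\delta$, defined by a formula of polynomial size with boundedly many variables. Each coordinate of $\varphi(t(\delta))$ is a bounded semialgebraic function of $\delta$, and so is monotone near zero. Hence $v=\lim_{\delta\downarrow0}\varphi(t(\delta))$ exists. By continuity, all $P_i(v)\ge0$.

**Algebraic form.** For any integer vector $\lambda$, the number $\lambda\cdot v$ is the unique solution of a formula with boundedly many variables. The formula has size polynomial in $L$ and the length of $\lambda$, and its degrees are bounded independently of $\lambda$. By Fact 1, we can compute $\lambda\cdot v$, and its degree is at most some $D=\operatorname{poly}(L)$. The primitive element theorem then gives $[\mathbb Q(v):\mathbb Q]\le D$.

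Set $\alpha_1=v_1$ and $\alpha_j=\alpha_{j-1}+\lambda_jv_j$, where $\lambda_j\in\{0,\dots,D^2\}$ maximizes the degree of $\alpha_j$. At most $\binom D2$ choices fail to generate $\mathbb Q(\alpha_{j-1},v_j)$, so $\mathbb Q(\alpha_N)=\mathbb Q(v)$. For each $j$, Fact 1 gives the pair $(\alpha_N,v_j)$ in algebraic form. Rational linear algebra then expresses $v_j$ as a polynomial in $\alpha_N$. ∎

**Proposition 1.** Fix a shape. There is a polynomial $p$ such that the following hold for $\varepsilon=2^{-p(L)}$.

(a) If $m<\infty$, an exact CoE can be computed in polynomial time from a rational $\varepsilon$-CoE.

(b) If $s_2<\infty$, an exact NE can be computed in polynomial time from a rational $\varepsilon$-NE.

*Proof.* In each case we construct a chart and a polynomial system whose sizes are polynomial in $L$, independently of $\varepsilon$. Some value of the chart will violate the system by at most $\varepsilon$. Lemma 2 then applies once $p$ is large enough.

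**(a)** Let $(\tilde x,\tilde y)$ be given, and put $S=\operatorname{supp}\tilde y$. The system requires that $x$ and $y$ are distributions, that $y$ vanishes outside $S$, that (1) holds, and that (2) holds for all $k\in S$. Its solutions are CoEs.

Let $Q(y,\eta)$ be the polytope of $x\in\Delta(A_T)$ that satisfy these incentive constraints up to $\eta$. The polytope $Q(\tilde y,\varepsilon)$ contains $\tilde x$. Compute one of its vertices and a basis $B$ for that vertex. The required chart is $(y,\eta)\mapsto(\varphi_B(y,\eta),y)$.

**(b)** Let $\tilde\sigma$ be given, with supports $S_i$. The system requires that each $\sigma_i$ is a distribution supported in $S_i$, and that every action in $S_i$ is a best response.

The parameter $t=(\sigma_2,\dots,\sigma_{n-1},\eta)$ has bounded dimension. Let $X(t)$ be the polytope of strategies $\sigma_1$ supported in $S_1$ that make every action in $S_n$ an $\eta$-best response. Define $Y(t)$ likewise, with players 1 and $n$ exchanged. At $\tilde t=(\tilde\sigma_2,\dots,\tilde\sigma_{n-1},\varepsilon)$, these polytopes contain $\tilde\sigma_1$ and $\tilde\sigma_n$.

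With $\tilde t$ fixed, the payoffs of the pure actions of players $2,\dots,n-1$ are $c=O(1)$ bilinear forms in $(\sigma_1,\sigma_n)$. Write $\tilde\sigma_1$ as a convex combination of vertices of $X(\tilde t)$. Carathéodory's theorem in $\mathbb R^c$ lets us replace it by a combination of $c+1$ of these vertices, without changing the values of the forms against $\tilde\sigma_n$. Both steps take polynomial time [12]. Keep this new strategy fixed, and treat $\tilde\sigma_n$ in the same way within $Y(\tilde t)$.

The resulting profile still violates the system by at most $\varepsilon$. It is a value of a chart whose parameters are $t$ and the $2(c+1)$ convex weights. ∎

### 5.2 Polynomial-Time Computation

**Theorem 6.** If the adversary has two actions, an exact CoE can be computed in polynomial time, for arbitrary utilities.

*Proof.* Write $y=(t,1-t)$, and let $H\ge1$ bound all payoffs in absolute value. For rational $t$, linear programming gives a distribution $x(t)$ satisfying (1). Let $\gamma(x)=u_n(x,1)-u_n(x,2)$.

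If $\gamma(x(0))\le0$ or $\gamma(x(1))\ge0$, that endpoint gives a CoE. Otherwise, bisection finds $t^-<t^+$ with

$$t^+-t^-\le\varepsilon/(4H),\qquad\gamma(x(t^-))>0\ge\gamma(x(t^+)).$$

Let $x$ be the convex combination of $x(t^-)$ and $x(t^+)$ with $\gamma(x)=0$. The left side of (1) is linear in $x$ and $4H$-Lipschitz in $t$. So $x$ and $t^-$ form an $\varepsilon$-CoE, found with $O(\log(H/\varepsilon))$ linear programs. Apply Proposition 1(a). ∎

**Theorem 7.** Fix a shape with $m=1$ or with at most one infinite entry. Then an exact TMCoE can be computed in polynomial time.

*Proof.* For $m=1$ the problem is a linear program. Otherwise, we show that some TMCoE has boundedly many nonzero coordinates. Start with any TMCoE $(x,y)$.

**Case 1: all team bounds are finite.** Fix $x$. The left sides of (1) and the objective are boundedly many linear functions of $y$. By Carathéodory's theorem, a distribution on a bounded subset of $\operatorname{supp}y$ gives them the same values. Condition (2) is preserved.

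**Case 2: only $s_1$ is infinite.** Fix $y$, and write $x$ as a mixture of its conditional distributions given player 1's recommendation. Each of these satisfies player 1's constraints. The other players' constraints and the objective are boundedly many linear functions of $x$. A mixture of boundedly many of the conditional distributions preserves their values, and each conditional distribution has bounded support.

Now enumerate the polynomially many pairs of support sets of bounded size. For each pair, Fact 1 finds a best CoE supported within it, if there is one. Return the best of these. ∎

### 5.3 The Classification

**Theorem 8.** For every fixed $n\ge3$ and every fixed shape, FIND and VALUE have the complexity shown in Table 1. The upper bounds hold for arbitrary utilities, and the lower bounds hold in zero-sum games.

*Proof.* Theorems 6 and 7 give all the P entries.

**Upper bounds for FIND.** The product distribution of an $\varepsilon$-NE gives an $\varepsilon$-CoE. So Fact 2 and Proposition 1 put FIND in PPAD whenever $m<\infty$ or $s_2<\infty$. For membership in FIXP, take the fixed-point map for NE and append coordinates that output the product of the team's strategies. Every fixed point then projects to a CoE.

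**Upper bounds for VALUE.** Condition (2) can be written as $y_k(u_n(x,k)-u_n(x,k'))\ge0$ for all $k,k'$. Hence VALUE is always in ∃ℝ.

Suppose $m<\infty$. Guess a set $S\subseteq A_n$. Let $Q(y)$ be the polytope of $x$ satisfying (1), condition (2) for $k\in S$, and $u_T(x,y)\ge v$. Guess a basis $B$, and use Fact 1 to test whether some distribution $y$ supported in $S$ lies in the domain of $\varphi_B$ and has $\varphi_B(y)\in Q(y)$. Every nonempty polytope has a vertex, so this puts VALUE in NP.

Suppose $s_2=1$. The CoEs are then the NEs of a bimatrix game. They form a union of products of two rational polytopes, one product for each pair of supports. On each product, the bilinear function $u_T$ is maximized at a pair of vertices. Such a pair is an NP certificate.

**Lower bounds.** Hardness persists when a bound is increased. For zero-sum games of shape $(\infty,1;\infty)$, Zhang [17, Section 5] proves PPAD-hardness of FIND and gives a reduction from satisfiability to VALUE. Theorems 2–5 supply the remaining entries. ∎

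## 6 Efficient Computation beyond Consistent Games

Call teammate $i$ **consistent** if there is $\lambda_i>0$ such that, at every pure profile, each unilateral deviation of $i$ changes $u_T$ by $\lambda_i$ times the change in $u_i$. The consistent constraints of [17] say that every teammate is consistent.

**Definition 3.** A **$\kappa$-dissenter game** is a zero-sum game with at most one inconsistent teammate, who has at most $\kappa$ actions.

The case $\kappa=1$ is exactly the class for which [17] computes a TMCoE in polynomial time.

**Theorem 9.** Fix $n\ge3$ and $\kappa$. In $\kappa$-dissenter games:

(i) FIND is solvable in polynomial time if $\kappa=2$;

(ii) FIND is PPAD-complete if $\kappa\ge3$;

(iii) VALUE is NP-hard if $\kappa\ge2$.

*Proof.* **Upper bounds.** If there is no dissenter, add a one-action player with zero utility in that role. Merge the other teammates into one player with utility $u_T$. This gives a game $G'$ of shape $(\infty,\kappa;\infty)$.

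Let $(\sigma,\tau,y)$ be an NE of $G'$. No change of one coordinate of a joint action in $\operatorname{supp}\sigma$ raises $u_T$ against $(\tau,y)$. By consistency, it does not raise the deviator's utility either. So $(\sigma\otimes\tau,y)$ is a CoE of the original game. Fact 2 and Proposition 1(b) give membership in PPAD.

Now let $\kappa=2$, write $\tau=(t,1-t)$, and let $H\ge1$ bound the absolute payoffs of $G'$. For fixed $t$, the other two players face a zero-sum game, whose solution $(\sigma(t),y(t))$ we compute by linear programming. Let $\gamma(\sigma,y)$ be the dissenter's gain from its first action over its second.

As in Theorem 6, either an endpoint gives an NE, or bisection finds $t^-<t^+\le t^-+\delta$ with $\gamma>0$ at the first solution and $\gamma\le0$ at the second. In the zero-sum game at $t^-$, both solutions have duality gap at most $4H\delta$. The gap is convex, so the same bound holds on the segment between them. A second bisection finds a rational point of this segment with $|\gamma|\le\delta$.

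At this point, with $t=t^-$, every player has expected regret $O(H\delta)$. Delete the actions that are more than $\sqrt\delta$ worse than a best response, and renormalize. This moves probability $O(H\sqrt\delta)$ and gives an $O(H^2\sqrt\delta)$-NE. The running time is polynomial in $L$ and $\log(1/\delta)$, so Proposition 1(b) proves (i).

**A game for the lower bounds.** Take a linear circuit with input $w\in\Delta_\kappa$. Each $M_j(w,z)$ is jointly affine on $\Delta_\kappa\times Z$. Moving mass $\mu$ between two coordinates of $w$ changes it by at most $2C\mu$.

Let the adversary choose a vertex $(w,z)$ of $\Delta_\kappa\times Z$. Player 1 chooses $j\in\{0,\dots,N\}$, and player 2 chooses $b\in[\kappa]$. Set

$$u_3=8C\,w_b-M_j(w,z),\qquad u_2=g_b(z),\qquad u_1=-u_2-u_3.$$

Player 1 is consistent because $u_T-u_1=u_2$ does not depend on $j$.

Now write $(w,z)$ for the mean of the adversary's action, and $\rho,q$ for the distributions of $j,b$. Neither teammate's incentives depend on the other's action. A profile is therefore a CoE exactly when three conditions hold:

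- $q$ is supported on $\arg\max_bg_b(z)$;
- $\rho$ is supported on $\arg\max_jM_j(w,z)$;
- $(w,z)$ minimizes $\sum_j\rho_jM_j(w,z)-8C\,q\cdot w$.

The last two describe a saddle point. By the minimax theorem, a suitable $\rho$ exists if and only if

$$(w,z)\ \text{ minimizes }\ f(w,z)-8C\,q\cdot w\ \text{ on }\Delta_\kappa\times Z.\tag{6}$$

By Lemma 1, condition (6) forces $z=z(w)$.

**Hardness in (ii).** Use the circuit $g=F(w)-w$ from Theorem 2. If $F(w)\ne w$ at a CoE, some $k$ has $g_k<0$. Then $w_k>0$ and $q_k=0$, so another index $k'$ has $q_{k'}\ge1/2$. Moving the mass $w_k$ to coordinate $k'$ raises $f$ by at most $2Cw_k$ and raises $8C\,q\cdot w$ by at least $4Cw_k$. This contradicts (6). Every CoE thus gives a fixed point of $F$.

**Hardness in (iii).** Take $\kappa=2$ and $w=(t,1-t)$. Use the outputs $g_1=h(t)-1$ and $g_2=0$, with $h$ from Theorem 4. If the formula is unsatisfiable, every CoE has $q_1=0$.

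Otherwise, choose $t^*$ with $h(t^*)=1$. The function $V(t)=\min_{z\in Z}f(w,z)$ is convex and $2C$-Lipschitz, so it has a subgradient $\zeta\in[-2C,2C]$ at $t^*$. Choose $q$ with $q_1-q_2=\zeta/(8C)$. Then (6) holds at $t^*$ with $z=z(w)$, and player 2 is indifferent. This gives a CoE with $q_1\ge3/8$.

Let $H\ge1$ bound $|u_3|$, and transfer $8H$ from the adversary to player 1 whenever $b=1$. The transfer changes no incentives and preserves consistency. The TMCoE utility is now at least $2H$ for a satisfiable formula, and at most $H$ otherwise. ∎

## 7 Discussion

### 7.1 Relationship to Low-Rank Games and Parametric Programs

The threshold between two and three adversary actions reflects the threshold between one- and two-dimensional fixed points. The same phenomenon makes rank-one bimatrix games solvable by binary search [1] and rank-three games PPAD-hard [15]. Mehta's work is the closest to ours technically. Bimatrix games always have rational equilibria, whereas our exact upper bounds need Lemma 2.

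NP-hardness is known for linear programs whose matrix depends on one parameter [8, 9]. Theorem 4 shows that the incentive constraints of a two-player team are already expressive enough for such hardness. Combining small supports with real-algebraic algorithms, as in Theorem 7, follows the treatment of minmax values in [14].

### 7.2 Relationship to Nash Equilibrium

Payoff questions about NEs are ∃ℝ-complete in three-player zero-sum games [7]. That reduction multiplies the independent strategies of two players with many actions. Its products become linear once those players correlate, which is why Theorem 5 uses conditional probabilities. Recent PPAD-hardness for two-team zero-sum games [6] also concerns independent teammates.

Since every NE gives a CoE, Theorem 3 and Fact 2 also show that finding an exact NE of a three-player zero-sum game is FIXP-complete. Berthelsen and Hansen [7] recorded the complexity of that problem as unknown.

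### 7.3 Complexity Remarks

By Proposition 1(a), Theorem 2 also holds for $\varepsilon$-CoEs with $\varepsilon$ written in binary. It therefore strengthens the hardness result of [17] in the approximate setting too.

High precision is necessary here. For fixed $m$ and payoffs in $[-1,1]$, rounding the adversary's strategy in a TMCoE to a grid of mesh $\Theta(\varepsilon)$, within its support, gives an $\varepsilon$-CoE that loses at most $\varepsilon$ in team utility. One linear program per grid point thus finds such a profile in time polynomial in $L$ and $1/\varepsilon$. The gap in Theorem 4 concerns exact incentive constraints.

### 7.4 Future Work

Three questions remain. (i) Theorem 9(iii) proves only NP-hardness, and we do not know whether that problem is in NP. (ii) For succinct games with many players, the team's joint distribution has exponentially many coordinates, and our exact algorithm does not apply. (iii) A classification for several teams, or for extensive-form games, is open.

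## 8 Conclusion

For explicit games with a fixed number of players, we determined the complexity of finding an exact CoE and of deciding the TMCoE utility under all bounds on the numbers of actions. When the team's action sets are unrestricted, a second adversary action makes optimization NP-hard, and a third makes finding any CoE PPAD-hard. The same two thresholds govern the actions of a single inconsistent teammate in a zero-sum game. With no bounds, finding a CoE is FIXP-complete and deciding the TMCoE utility is ∃ℝ-complete.

## References

[1] B. Adsul, J. Garg, R. Mehta, and M. Sohoni. Rank-1 bimatrix games: A homeomorphism and a polynomial time algorithm. *STOC*, 2011.

[2] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026. (A dependence on precision like that in Section 7.3 is shown there for constant-expectation correlated equilibria.)

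[3] I. Anagnostides, F. Kalogiannis, I. Panageas, E.-V. Vlatakis-Gkaragkounis, and S. McAleer. Algorithms and complexity for computing Nash equilibria in adversarial team games. *EC*, 2023.

[4] N. Basilico, A. Celli, G. De Nittis, and N. Gatti. Team-maxmin equilibrium: Efficiency bounds and algorithms. *AAAI*, 2017.

[5] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

[6] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

[7] M. L. T. Berthelsen and K. A. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196, 2020.

[8] L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422, 2026.

[9] G. Bresler, C. Guo, and Y. Polyanskiy. Linear programs with polynomial coefficients and applications to 1D cellular automata. arXiv:2204.06357, 2022.

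[10] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39(1), 2009.

[11] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39(6), 2010.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1993.

[13] K. A. Hansen. The real computational complexity of minmax value and equilibrium refinements in multi-player games. *Theory of Computing Systems* 63, 2019.

[14] K. A. Hansen, T. D. Hansen, P. B. Miltersen, and T. B. Sørensen. Approximability and parameterized complexity of minmax values. *WINE*, 2008.

[15] R. Mehta. Constant rank bimatrix games are PPAD-hard. *STOC*, 2014. arXiv:1402.3350.

[16] B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior* 21, 1997.

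[17] Y. Zhang. Co-opetition equilibrium in adversarial team games with heterogeneous utilities. arXiv:2512.18989, 2025.
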